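# Random Prompts Identify Every Non-Poisson Counting Process from Counts Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-report studies, whether a count is reported can depend on the count itself. We study panel count data in which the response probability is an arbitrary unknown positive function of the count and of the prompt schedule. We prove that randomized prompts identify the entire law of a simple counting process with continuous mean unless the process is Poisson, in which case even its mean function is unidentified. We then determine the minimax rates over all designs with a bounded number of prompts, under smoothness, dependence and positivity conditions. With $n$ participants, the rate is $\log n/\sqrt n$ for the expected total count and $n^{-2/5}$ for the mean function. An explicit algorithm attains both with three prompts per participant. A fixed minimum spacing between prompts rules out every polynomial rate.

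## 1. Introduction

Smoking cessation research needs to know how much people smoke while they try to quit, and when. In Ecological Momentary Assessment (EMA), a phone prompts each participant at random times and asks for the number of cigarettes since the previous assessment. The answers are panel count data, and the usual target is the mean function of the underlying counting process.

Many answers are missing. Moreno et al. (2020a,b) introduced a functional EM algorithm for this setting and analyzed it when counts are missing completely at random (MCAR). They name MCAR as the main limitation of their theory (2020b, Section 7). A participant who has just lapsed may be less willing to answer, and imputing from the remaining reports then understates smoking.

Dependence of nonresponse on the missing value is usually handled with a parametric model, an instrument or a completeness condition. We show that the random timing of the prompts can replace these. Different schedules cut the same process into different windows, and the laws of the resulting counts must fit together. This requirement determines the process even when every schedule has its own unrelated response mechanism.

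We make three contributions. (1) We prove that Poisson processes are the only exception to identification. Dependence of any order, in any part of the study, identifies the law over the whole study (Theorem 1). (2) We give a three-prompt design and an estimator with finite-sample guarantees (Theorem 2). It uses only short windows, so recall errors over long gaps do not affect it. (3) We prove matching lower bounds over all designs and quantify the cost of a minimum spacing between prompts (Theorem 3).

## 2. Related Work

Wellner and Zhang (2000) and Lu et al. (2007) developed nonparametric mean function estimators for complete panel counts. Huang et al. (2006), Zhao and Tong (2011) and Wang et al. (2013) allow informative observation times, but observe the count at each visit. The closest panel count work is Moreno et al. (2020a,b). The later version obtains an $n^{-1/3}$ rate under MCAR, given a good initialization and a small missingness probability.

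**Self-censoring.** Our mechanism is the strict self-censoring model of Brown (1990). Graphical restrictions alone do not identify it (Nabi et al., 2020; Mohan and Pearl, 2021). Shadow variable methods obtain identification from a completeness condition (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). The closest result is that of Li et al. (2023), who use the other outcomes as shadow variables and also allow dependent response indicators. They assume completeness and estimate with parametric working models.

Completeness fails for simple count models. In a population with two Poisson rates, the conditional laws of one count given all the others span only two dimensions. Our calibration step borrows one scalar shadow variable equation. The remaining information comes from comparing schedules.

**Point processes and multiscale methods.** The Poisson exception resembles the Gaussian exception in errors-in-variables regression (Reiersøl, 1950). Our proof uses a local form of the characterization of Mecke (1967). The estimator telescopes over scales, as in multilevel Monte Carlo (Giles, 2008). The lower bounds use a signed, truncated version of the Gauss–Poisson process (Newman, 1970; Milne and Westcott, 1972).

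## 3. Model

### 3.1. Complete Data

Let $N$ be a simple point process on $(0,1]$ with law $P$. We assume that its mean function $\Lambda(t)=\mathbb E N((0,t])$ is finite and continuous, and write $\Lambda(I)=\mathbb EN(I)$ for an interval $I$. Poisson processes may be inhomogeneous.

A *schedule* $T=(T_1<\dots<T_K)$ of prompts in $(0,1]$ is drawn independently of $N$. With $T_0=0$, its *cells* are $I_j=(T_{j-1},T_j]$. It is *$\alpha$-separated* if every cell has length at least $\alpha$.

### 3.2. Missing Data

Given $(N,T)$, the response indicators $R_j$ are independent, with
$$\Pr(R_j=1\mid N,T)=\pi_j(N(I_j);T)\in(0,1].$$
The measurable functions $\pi_j$ are unknown and otherwise unrestricted. We observe $T$ and the reports $Y_j$, where $Y_j=N(I_j)$ if $R_j=1$ and $Y_j=\circ$ otherwise. A constant $\pi$ gives the MCAR model. For any set $A$ of cells,
$$\Pr(Y_j=k_j,\ j\in A\mid T)=P(N(I_j)=k_j,\ j\in A)\prod_{j\in A}\pi_j(k_j;T).\tag{1}$$

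## 4. Calibrate-and-Merge Algorithm

For an interval $J$, let $p_J(m)=P(N(J)=m)$ and $v_J=(p_J(m))_{m\ge2}$. We measure such sequences by $\|v\|=\sum_{m\ge2}m|v(m)|$. Calibration recovers $p_J(1)$ from $v_J$. Merging recovers $v_J$ from the laws of the counts in the two halves of $J$.

Let $b$ be the constant in Section 5.1, and let $\ell_0$ be a sufficiently small power of two, depending only on $b$. Given $n\ge2$ and a required spacing $\alpha\in[0,1]$, put
$$\sigma^2=\frac{8\log n}{n},\qquad d_0=\frac{\ell_0}{2b^3}.$$
Let $h$ and $\ell_1$ be the smallest powers of two with $h\ge\max(\alpha,\sqrt\sigma)$ and $\ell_1\ge\max(h,n^{-1/5})$. If $\ell_1>\ell_0/2$, we return $\hat\Lambda=0$. Otherwise, each dyadic interval $J$ with $h\le|J|\le\ell_0$ receives two calibration batches and three merging batches. Each batch has
$$n_J=\Big\lceil |J|/\sigma^2+\tfrac1{40}\,n^{9/10}|J|^{1/2}\,1\{|J|\ge n^{-1/5}\}\Big\rceil$$
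participants, and all batches are disjoint. There are at most $\frac14\log_2n$ lengths, so fewer than $n$ participants are used.

### 4.1. Calibration Step

Choose an interval $W\subset(0,1]$ of length $\ell_0$ adjacent to $J$. The calibration batches are prompted at the nonzero endpoints of $J$ and $W$. Let $Z$ indicate that the report for $W$ equals $1$, and put
$$a_m=\mathbb E[Z\mid N(J)=m],\qquad d_J=a_1-a_0.$$
By (1), $a_m$ is also the mean of $Z$ among participants who report $m$ for $J$. Since $\mathbb EZ=\sum_mp_J(m)a_m$,
$$d_J\,p_J(1)=\mathbb EZ-a_0-\sum_{m\ge2}p_J(m)(a_m-a_0).\tag{2}$$

From the first batch, compute the sample means $\bar Z$ and $\hat a_m$, setting an empty mean to zero. From the second, compute $\hat d$, the corresponding estimate of $a_1-a_0$. With $\chi(x)=x^{-1}1\{|x|\ge d_0/2\}$, define
$$\hat G_J(v)=\chi(\hat d)\Big\{\bar Z-\hat a_0-\sum_{m\ge2}v(m)(\hat a_m-\hat a_0)\Big\}.$$

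### 4.2. Merging Step

Let $|J|\ge2h$, with halves $I,I'$. The merging batches are prompted at the nonzero endpoints of the halves. Put $p_{kl}=P(N(I)=k,N(I')=l)$ and
$$e_{kl}(m)=1\{k+l=m\}-1\{k=m\}-1\{l=m\},\qquad m\ge2.$$
Then
$$v_J=v_I+v_{I'}+\Gamma_J,\qquad\Gamma_J=\sum_{k,l\ge1}p_{kl}e_{kl}.\tag{3}$$

Let $q_{kl}$ be the probability of reporting $(k,l)$. Let $q_k$ and $q'_l$ be the marginal probabilities of reporting $k$ for $I$ and $l$ for $I'$. By (1),
$$p_{kl}=q_{kl}w_kw'_l,\qquad w_k=p_I(k)/q_k,\quad w'_l=p_{I'}(l)/q'_l.$$

The first merging batch gives empirical frequencies $\hat q_{kl}$. The second gives $\hat u_k=(n_J+1)/(B_k+1)$, where $B_k$ participants report $k$ for $I$. The third gives $\hat u'_l$ in the same way for $I'$.

For an input sequence $v$, set $v(1)=\hat G_I(v)$, and let $\hat w_k(v)$ be $v(k)\hat u_k$ clipped to $[0,2b]$. Define $\hat w'_l(v')$ likewise, and put
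$$\hat\Gamma_J(v,v')=\sum_{k,l\ge1}\hat q_{kl}\,\hat w_k(v)\,\hat w'_l(v')\,e_{kl}.$$

### 4.3. Algorithm

1. For $|J|=h$, set $\hat v_J=0$.
2. In order of increasing length, set $\hat v_J=\hat v_I+\hat v_{I'}+\omega_J\hat\Gamma_J(\hat v_I,\hat v_{I'})$. Here $\omega_J=2$ if $|J|=2h$, and $\omega_J=1$ otherwise.
3. Estimate $\Lambda(J)$ by $\hat L_J=\hat G_J(\hat v_J)+\sum_{m\ge2}m\hat v_J(m)$.
4. For $t$ a multiple of $\ell_1$, let $\hat\Lambda(t)$ be the sum of $\hat L_J$ over the maximal dyadic intervals $J\subset(0,t]$ of length at most $\ell_0$. Interpolate linearly elsewhere.

The factor $2$ is a Richardson extrapolation. It accounts for pairs of events within a single finest interval.

## 5. Theory

Sections 5.1 and 5.2 give the assumptions and risks for estimation. Section 5.3 treats identification. Sections 5.4 and 5.5 give the upper and lower bounds.

### 5.1. Assumptions

Theorem 1 uses none of the following assumptions. For $b\ge1$, let $\mathcal C(b)$ consist of the pairs $(P,\pi)$ such that:

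1. For disjoint intervals $J,J'$ and $m\ge1$, $P(N(J)\ge m\mid N(J'))\le(b|J|)^m$ almost surely.
2. The first two factorial moment measures have densities $\lambda(x)\ge1/b$ and $\lambda_2(x,y)$, which are $b$-Lipschitz in each argument.
3. $|\lambda_2(x,x)-\lambda(x)^2|\ge1/b$ for all $x$.
4. All response probabilities are at least $1/b$.

Assumption 3 separates the process from the Poisson family and allows either clustering or inhibition. For example, Assumptions 1–3 hold for some $b$ for a Cox process whose random intensity is uniformly bounded and Lipschitz, with variance bounded away from zero.

### 5.2. Designs and Risks

An *$(\alpha,K)$-design* is a joint law for $n$ schedules, each $\alpha$-separated with at most $K$ prompts. The schedules are independent of the $n$ i.i.d. processes, and participants respond independently. Define
$$\mathcal R_{\rm total}=\inf\sup_{\mathcal C(b)}\mathbb E|\hat\Lambda(1)-\Lambda(1)|,\qquad
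\mathcal R_{\rm curve}=\inf\sup_{\mathcal C(b)}\sup_t\mathbb E|\hat\Lambda(t)-\Lambda(t)|,$$
where the infima are over all $(\alpha,K)$-designs and all estimators.

A schedule law is *rich* if it gives positive probability to every set of $K$-prompt schedules of positive Lebesgue measure, for every $K$. Prompts generated by an independent homogeneous Poisson clock are an example.

### 5.3. Population Theory

Suppose $(P,\pi)$ and $(P',\pi')$ give the same observed law under a rich schedule law. Their report laws then agree for Lebesgue-almost every schedule. Hence there is a countable dense set $S\subset(0,1)$ such that they agree for every finite schedule in $S$: almost every i.i.d. uniform sequence provides one.

Fix $\tau\in S$ and restrict both processes to $(0,\tau]$. A *window* is an interval $(s,t]\subset(0,\tau]$ with endpoints in $S\cup\{0\}$. Put $r_I(k)=P'(N(I)=k)/P(N(I)=k)$, with $0/0=1$. By (1), $0<r_I(k)<\infty$, and for disjoint windows,
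$$P'(N(I_i)=k_i\ \forall i)=P(N(I_i)=k_i\ \forall i)\prod_ir_{I_i}(k_i).\tag{4}$$

Let $\mu,\mu'$ be the two mean measures, with densities $f,f'$ relative to $\gamma=\mu+\mu'$. Put $D=\{f\ne f'\}$ and $X=N|_{D^c}$.

**Lemma 1** (Poisson component). *Under each of $P$ and $P'$, the restriction $N|_D$ is a Poisson process independent of $X$.*

**Lemma 2** (Propagation). *The law of $X$ is the same under $P$ and $P'$. If a window $I$ has $\mu(I)\ne\mu'(I)$, then $X(I)$ is independent of $X|_{I^c}$.*

Lemma 1 uses short windows to confine any ambiguity to an independent Poisson component. Lemma 2 uses windows that mix this component with the rest of the process.

**Theorem 1** (Identification). *Let the schedule law be rich.*

*(a) If $P$ is not Poisson, then every $(P',\pi')$ with the same observed law as $(P,\pi)$ has $P'=P$.*

*(b) Suppose $P$ is Poisson, $\Lambda(1)>0$ and $\pi\le\bar\pi<1$. For each $1\le\theta\le1+\log(1/\bar\pi)/\Lambda(1)$, the Poisson process with mean $\theta\Lambda$ gives the same observed law under some $\pi'$.*

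**Proof.** See Appendix A for the lemmas and the theorem. ∎

No fixed number $K\ge1$ of prompts suffices for all non-Poisson laws. To see this, take disjoint open intervals $B_0,\dots,B_K$ and nonzero functions $g_i:B_i\to[-\frac12,\frac12]$ with integral zero. Multiply the unit Poisson law by $1+\prod_ig_i(x_i)$ on configurations consisting of exactly one point $x_i$ in each $B_i$. The result is not Poisson. Any $K$ prompts leave some $B_i$ uncut, so the counts have their Poisson law and the construction in (b) applies. Under the assumptions of Section 5.1, however, three prompts suffice for the mean function.

### 5.4. Sample Theory

In this subsection $(P,\pi)\in\mathcal C(b)$, and $C$ depends only on $b$.

**Lemma 3** (Calibration). *We have $|\hat G_J(v)-\hat G_J(v')|\le C\|v-v'\|$, and*
$$\mathbb E(\hat G_J(v_J)-p_J(1))^2\le C/n_J,\qquad|\mathbb E\hat G_J(v_J)-p_J(1)|\le C\sigma^{3/2}.$$

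**Lemma 4** (Merging). *(a) If the inputs $(v,v')$ are independent of the merging batches of $J$, then*
$$\mathbb E\|\hat\Gamma_J(v,v')-\hat\Gamma_J(v_I,v_{I'})\|\le C|J|\big(\mathbb E\|v-v_I\|+\mathbb E\|v'-v_{I'}\|\big).$$
*(b) Let $\zeta_J=\hat\Gamma_J(v_I,v_{I'})-\Gamma_J$. For dyadic $J_0$ with $2h\le|J_0|\le\ell_0$,*
$$\mathbb E\Big\|\sum_{J\subset J_0,\ |J|\ge2h}\omega_J\zeta_J\Big\|\le C\sigma\sqrt{|J_0|\log n}.$$

The factor $|J|$ in (a) is summable over scales, so the recursion amplifies errors by only a bounded factor.

**Theorem 2** (Upper bounds). *The algorithm uses an $(\alpha,3)$-design, and for all $n\ge2$,*
$$\mathbb E|\hat\Lambda(1)-\Lambda(1)|\le C\Big(\alpha^2+\frac{\log n}{\sqrt n}\Big),\qquad\sup_t\mathbb E|\hat\Lambda(t)-\Lambda(t)|\le C(\alpha^2+n^{-2/5}).$$
*These bounds remain valid if reports on cells longer than $\ell_0$ are corrupted arbitrarily.*

**Proof.** See Appendix B for the lemmas and the theorem. ∎

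### 5.5. Lower Bounds

**Theorem 3.** *There are absolute constants $b_0,n_0$ such that, for $b\ge b_0$, $n\ge n_0$, $K\ge1$ and $\alpha\in[0,1]$,*
$$\mathcal R_{\rm total}\ge c_K\Big(\alpha\min\{\alpha,(\log n)^{-2}\}+\frac{\log n}{\sqrt n}\Big),$$
$$\mathcal R_{\rm curve}\ge c_K\Big(\alpha\min\{\alpha,(\log n)^{-2}\}+n^{-2/5}\Big),$$
*where $c_K>0$ depends only on $K$.*

**Proof.** See Appendix C. ∎

Combining Theorems 2 and 3 gives the minimax rates.

**Corollary 1.** *Fix $K\ge3$ and $b\ge b_0$. Uniformly over $0\le\alpha\le(\log n)^{-2}$,*
$$\mathcal R_{\rm total}\asymp\alpha^2+\frac{\log n}{\sqrt n},\qquad\mathcal R_{\rm curve}\asymp\alpha^2+n^{-2/5}.$$
*For fixed $\alpha>0$, both risks are at least of order $(\log n)^{-2}$.*

Under MCAR, one prompt at time $1$ estimates $\Lambda(1)$ at rate $n^{-1/2}$. Arbitrary self-censoring therefore costs exactly one factor of $\log n$, provided that some prompts may be as close as $n^{-1/4}\sqrt{\log n}$.

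## 6. Discussion

Dependence among events allows count-dependent nonresponse to be corrected without a model for the response probabilities. The Poisson process, the usual working model for panel counts, is the one case without such dependence. Our results also bear on study design. EMA protocols impose a minimum spacing to limit burden, and Theorem 3 shows that some closely spaced prompts are necessary for polynomial accuracy.

The main limitation is that responses are conditionally independent and depend on the process only through their own counts. Some restriction of this kind is needed. If response may also depend on the latent class in a finite Poisson mixture, then Theorem 1(b), applied within each class, destroys identification. We also leave open the exact risk for $\alpha\gg(\log n)^{-2}$. Finally, we report no experiments and have not optimized the constants.

## A. Proofs Related to Theorem 1

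Take nested finite partitions $\mathcal P_j$ of $(0,\tau]$ into windows, such that every point of $S\cap(0,\tau]$ is eventually an endpoint. Let $H_j(x)$ be the window of $\mathcal P_j$ containing $x$.

Let $Q$ be $P$ or $P'$, possibly conditioned on an event of positive probability. Its mean measure $\mu_Q$ is finite, nonatomic and dominated by $\gamma$. Thus $\max_{H\in\mathcal P_j}Q(N(H)\ge1)\to0$. Simplicity and dominated convergence give
$$\mathbb E_Q\sum_{H\in\mathcal P_j}N(H)1\{N(H)\ge2\}\to0.$$
Together with martingale convergence, this shows that
$$\frac{Q(N(H_j(x))=1)}{\gamma(H_j(x))}\quad\text{and}\quad\frac{Q(N(H_j(x))\ge1)}{\gamma(H_j(x))}\quad\text{converge to}\quad\frac{d\mu_Q}{d\gamma}(x)\tag{5}$$
in $L^1(\gamma)$. We use only countably many $Q$. Passing to a subsequence, we may assume that these limits also hold $\gamma$-almost everywhere.

### A.1. Proof of Lemma 1

Let $A=\{N(I_i)=k_i\ \forall i\}$ have positive probability, where the $I_i$ are finitely many disjoint windows. Let $f_A,f'_A$ be the densities of the mean measures conditional on $A$. For a window $H$ disjoint from the $I_i$, (4) gives
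$$P'(N(H)=k\mid A)\,P(N(H)=k)=P'(N(H)=k)\,P(N(H)=k\mid A).$$

For $k=1$, divide by $\gamma(H)^2$ and apply (5). For $k=0$, write each factor as one minus the probability of a nonzero count, expand, and divide by $\gamma(H)$. The product terms vanish in the limit. We obtain
$$f'_Af=f'f_A,\qquad f'_A+f=f'+f_A$$
almost everywhere outside $\bigcup I_i$. Hence $(f_A-f)(f'-f)=0$ there, so $f_A=f$ almost everywhere on $D\setminus\bigcup I_i$.

Fix a Borel set $B\subset D$ and a bounded measurable function $g$ of configurations. Counts in windows outside $H$ generate $\sigma(N|_{H^c})$. A monotone class argument therefore gives
$$\mathbb E\big[N(B\cap H)\,g(N|_{H^c})\big]=\mu(B\cap H)\,\mathbb Eg(N|_{H^c}).$$
Sum over $H\in\mathcal P_j$ and let $j\to\infty$. On the left, the partition eventually separates all points of $N$. On the right, $P(N(H)>0)\to0$ uniformly. Thus
$$\mathbb E\sum_{x\in N\cap B}g(N-\delta_x)=\mu(B)\,\mathbb Eg(N).$$

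Take $g=1\{N(B)=k\}1_G$ with $G\in\sigma(N|_{B^c})$. Then
$$(k+1)P(N(B)=k+1,G)=\mu(B)P(N(B)=k,G).$$
So $N(B)$ is Poisson and independent of $N|_{B^c}$, for every Borel $B\subset D$. This proves the lemma for $P$, and $P'$ is symmetric. ∎

### A.2. Proof of Lemma 2

Put $\Delta=\mu'-\mu$, which vanishes off $D$. Let $I$ be a window or the empty set. For large $j$, consider the $\sigma$-field generated by $N(I)$ and the counts in the windows of $\mathcal P_j$ outside $I$. By (4), the likelihood ratio on it is
$$r_I(N(I))\prod_{H\in\mathcal P_j,\ H\cap I=\emptyset}r_H(N(H)).$$

We have $r_H(0)\to1$ uniformly. By (5), $\prod_Hr_H(0)\to e^{-\Delta(I^c)}$, and $r_{H_j(x)}(1)\to1$ for $\gamma$-almost every $x\notin D$. On $E=\{N(D\setminus I)=0\}$, the likelihood ratio therefore converges to $r_I(N(I))e^{-\Delta(I^c)}$, almost surely under both laws.

The densities of $P$ and $P'$ relative to $(P+P')/2$ along this filtration are bounded martingales. Their convergence shows that
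$$dP'=r_I(N(I))\,e^{-\Delta(I^c)}\,dP\quad\text{on }E,$$
as measures on $\sigma(N(I),N|_{I^c})$.

By Lemma 1, $E$ is independent of $(N(I),X)$ under both laws, and $P'(E)=e^{-\Delta(I^c)}P(E)>0$. Hence, for $G\in\sigma(X|_{I^c})$,
$$P'(N(I)=k,G)=r_I(k)\,P(N(I)=k,G).\tag{6}$$
Taking $I=\emptyset$ shows that $X$ has the same law under $P$ and $P'$.

Now suppose $a=\Delta(I)\ne0$. By symmetry assume $a>0$, and put $p_G(k)=P(N(I)=k,G)$. By Lemma 1 and the equality of the laws of $X$, the left side of (6) is the convolution of $p_G$ with the Poisson($a$) law. Therefore
$$(e^ar_I(k)-1)\,p_G(k)=\sum_{i<k}p_G(i)\frac{a^{k-i}}{(k-i)!}.$$

Let $k_0$ be the smallest value of $N(I)$ with positive probability. Taking $G$ to be the whole space $\Omega$ shows that the coefficient on the left is nonzero for every $k>k_0$. The recursion thus determines $p_G$ linearly from $p_G(k_0)$. So $p_G$ is proportional to $p_\Omega$, and $N(I)$ is independent of $G$. Dividing generating functions by that of the independent Poisson variable $N(I\cap D)$ shows that $X(I)$ is independent of $G$. ∎

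### A.3. Proof of Theorem 1

(a) Suppose $\Delta\ne0$. Choose $t_0\in(0,\tau)$ such that the continuous function $t\mapsto\Delta((0,t])$ is constant on no neighborhood of $t_0$. Every interval $H$ with $t_0$ as an endpoint is then a limit of windows with nonzero $\Delta$-mass. Since $X$ has no fixed atoms, Lemma 2 passes to the limit, first for events determined by $X$ at positive distance from $H$, and then for all of $\sigma(X|_{H^c})$. Thus $X(H)$ is independent of $X|_{H^c}$.

Let $t_0\le s<u$, and let $G$ depend on $X$ outside $(t_0,u]$. Apply this independence to $(t_0,s]$ and to $(t_0,u]$. For $0<z<1$,
$$\mathbb Ez^{X((t_0,s])}\;\mathbb E[z^{X((s,u])}1_G]=\mathbb E[z^{X((t_0,u])}1_G]=\mathbb Ez^{X((t_0,u])}\,P(G).$$
So $X((s,u])$ is independent of $X$ outside $(t_0,u]$. The mirror statement holds to the left of $t_0$.

Take any partition with a break at $t_0$. List its cells from $t_0$ rightward, and then from $t_0$ leftward. Each count is independent of the collection of all later counts in the list. Hence $X$ has independent increments. A simple point process with independent increments and finite nonatomic mean measure is Poisson (Last and Penrose, 2017, Chapter 6). By Lemma 1, $N$ is then Poisson on $(0,\tau]$.

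If $P$ is not Poisson, this is false for all $\tau\in S$ close to $1$. For those $\tau$ we must have $\Delta=0$, so $X=N$ almost surely under both laws. Lemma 2 gives $P=P'$ on $(0,\tau]$. Let $\tau\uparrow1$.

(b) Set $\pi'_j(k;T)=\pi_j(k;T)\,\theta^{-k}e^{(\theta-1)\Lambda(I_j)}\in(0,1]$. Each report has the same law in the two models, and in both the reports are independent given $T$. ∎

## B. Proofs Related to Theorem 2

We take $b\ell_0\le1/4$. Assumption 1 gives $\lambda\le b$, $\lambda_2\le b^2$ and, for disjoint $J,J'$,
$$P(N(J)=k,N(J')=l)\le(b|J|)^k(b|J'|)^l.$$
Let $J,J'$ be adjacent at $x$, with lengths at most $\ell\le\ell_0$. Comparing probabilities with factorial moments and using Assumption 2 gives
$$\begin{gathered}p_J(1)=|J|(\lambda(x)+O(\ell)),\qquad p_J(2)=\tfrac12|J|^2(\lambda_2(x,x)+O(\ell)),\\ P(N(J)=N(J')=1)=|J||J'|(\lambda_2(x,x)+O(\ell)).\end{gathered}\tag{7}$$
The constants in (7) depend on $b$ but not on $\ell_0$.

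Write $s_J=|J|/\sigma^2\le n_J$. Since $|J|\ge\sqrt\sigma$,
$$1/s_J\le\sigma^{3/2},\qquad\sum_{m\ge2}m^2\min\{(b|J|)^m,1/s_J\}\le C\sigma^{3/2}.\tag{8}$$
For $m\ge3$, this follows from $\min(x,y)\le x^{1/4}y^{3/4}$, which bounds the minimum by $b^{3/4}(b|J|)^{(m-3)/4}\sigma^{3/2}$.

Finally, if $B\sim\mathrm{Bin}(s,q)$ and $U=q(s+1)/(B+1)$, then
$$0\le1-\mathbb EU\le\frac1{sq},\qquad\mathbb E(U-1)^2\le\frac5{sq}.\tag{9}$$
Indeed, $\mathbb EU=1-(1-q)^{s+1}$. Also $\mathbb E\prod_{i=1}^j\frac{s+i}{B+i}\le q^{-j}$ and
$$\frac1{(B+1)^2}\le\frac1{(B+1)(B+2)}+\frac3{(B+1)(B+2)(B+3)},$$
so $\mathbb EU^2\le1+3/(sq)$.

### B.1. Proof of Lemma 3

The Lipschitz bound holds because $|\chi|\le2/d_0$ and $\hat a_m\in[0,1]$.

Let $x$ be the common endpoint of $J$ and $W$. By (7) and Assumption 1,
$$P(N(W)=1\mid N(J)=1)-P(N(W)=1\mid N(J)=0)=\ell_0\Big\{\frac{\lambda_2(x,x)-\lambda(x)^2}{\lambda(x)}+O(\ell_0)\Big\}.$$
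The quantity $d_J$ is this difference times a response probability. Hence, for $\ell_0$ small enough, $|d_J|\ge d_0$ and $p_J(1)\ge|J|/(2b)$. Also $p_J(0)\ge3/4$.

Given that $B\ge1$ participants report $m$, the mean $\hat a_m$ is unbiased with variance at most $2/(B+1)$. Since $\Pr(B=0)\le\mathbb E(B+1)^{-1}$, (9) bounds its absolute bias and its mean squared error (MSE) by $C\min\{1,1/(n_Jp_J(m))\}$.

Let $V$ be the right side of (2), and let $\hat V$ be the expression in braces in $\hat G_J(v_J)$. Minkowski's inequality and $\sum_m\sqrt{p_J(m)}\le C$ give $\mathbb E(\hat V-V)^2\le C/n_J$. By (8), $|\mathbb E\hat V-V|\le C\sigma^{3/2}$.

For $|d|\ge d_0$ and all $y$,
$$|\chi(y)-1/d|\le C|y-d|,\qquad|\chi(y)-1/d+(y-d)/d^2|\le C(y-d)^2.$$
So $\chi(\hat d)$ has absolute bias and MSE at most $C/(n_J|J|)$ as an estimate of $1/d_J$. Now write
$$\hat G_J(v_J)-p_J(1)=\chi(\hat d)(\hat V-V)+V(\chi(\hat d)-1/d_J).$$
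Since $\hat d$ and $\hat V$ are independent and $|V|\le b|J|$, both bounds follow. ∎

### B.2. Proof of Lemma 4

Terms with $p_{kl}=0$ vanish almost surely and are omitted. Note that $\|e_{kl}\|\le2(k+l)$ and $p_{kl}\le(b|J|)^{k+l}$.

(a) Clipping is a contraction. Changing $v_I$ to $v$ therefore changes $\hat w_k$ by at most $\hat u_k|v(k)-v_I(k)|$ for $k\ge2$. By Lemma 3, it changes $\hat w_1$ by at most $C\hat u_1\|v-v_I\|$. The other weight is at most $2b$. By (9) and Assumption 1,
$$\mathbb E[\hat q_{kl}\hat u_k]\le q_{kl}/q_k\le P(N(I')=l\mid N(I)=k)\le(b|J|)^l.$$
Since $\sum_{l\ge1}(k+l)(b|J|)^l\le Ck|J|$, independence gives the bound for the first input. The second is symmetric.

(b) Write $\tilde w_k=\hat w_k(v_I)$, and put
$$\epsilon_1=\frac1{s_J|J|^2}\le1,\qquad\epsilon_k=\min\Big\{1,\frac1{s_Jp_I(k)}\Big\}\quad(k\ge2).$$
In both cases $p_{kl}\epsilon_k\le C\min\{p_{kl},1/s_J\}$.

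Before clipping, the weight equals $w_k(q_k\hat u_k)$ for $k\ge2$. For $k=1$ it has the additional independent factor $\hat G_I(v_I)/p_I(1)$. Since $w_k\in[1,b]$, clipping a value $y$ reduces its error and moves it by at most $(y-w_k)^2$. Lemma 3, (9) and the boundedness of $\tilde w_k$ now give
$$\mathbb E(\tilde w_k-w_k)^2\le C\epsilon_k,\qquad|\mathbb E\tilde w_k-w_k|\le C\epsilon_k+C\sigma^{3/2}/|J|.$$
The corresponding bounds hold for $\tilde w'_l=\hat w'_l(v_{I'})$.

The three factors of $\tilde p_{kl}=\hat q_{kl}\tilde w_k\tilde w'_l$ are independent. Also $\hat q_{kl}$ is unbiased, with variance at most $p_{kl}/s_J$. Hence
$$|\mathbb E\tilde p_{kl}-p_{kl}|\le C\min\{p_{kl},1/s_J\}+Cp_{kl}\sigma^{3/2}/|J|,$$
$$\operatorname{Var}\tilde p_{kl}\le Cp_{kl}/s_J\le C4^{-(k+l)}|J|\sigma^2.$$

By (8), $\|\mathbb E\zeta_J\|\le C\sigma^{3/2}$. There are at most $|J_0|/h\le|J_0|\sigma^{-1/2}$ intervals in the sum, so its mean has norm at most $C\sigma|J_0|$.

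The variable $\zeta_J$ uses only the merging batches of $J$ and the calibration batches of its halves. These are disjoint for different $J$. For fixed $(k,l)$, the weighted sum of the $\tilde p_{kl}$ over $J$ thus has standard deviation at most $C2^{-(k+l)}\sigma\sqrt{|J_0|\log n}$. Multiply by $\|e_{kl}\|$ and sum over $k,l$. ∎

### B.3. Proof of Theorem 2

If $\ell_1>\ell_0/2$, then $\alpha$ or $1/n$ is bounded below by a constant, and the bounds hold because $\Lambda\le b$. Otherwise, every schedule has at most three prompts, all at multiples of $h\ge\alpha$. No report on a cell longer than $\ell_0$ is used.

For $|J|=2h$, (7) and Assumption 1 give $\|v_I+v_{I'}-\Gamma_J\|\le Ch^3$. Iterating (3) then gives
$$\Big\|v_{J_0}-\sum_{J\subset J_0,\ |J|\ge2h}\omega_J\Gamma_J\Big\|\le C|J_0|h^2.$$

Let $\mathcal E(\ell)=\max_{|J|=\ell}\mathbb E\|\hat v_J-v_J\|$ and $\varepsilon=\sigma\sqrt{\log n}+h^2$. Then $\mathcal E(h)\le Ch^2$. The inputs $\hat v_I,\hat v_{I'}$ are independent of the merging batches of $J$. Lemma 4 therefore gives, for $\ell\ge2h$,
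$$\mathcal E(\ell)\le C\sqrt\ell\,\varepsilon+C\ell\sum_{h\le\ell'<\ell}\mathcal E(\ell'),$$
where lengths range over powers of two. The partial sums $\mathcal S(\ell)=\sum_{h\le\ell'\le\ell}\mathcal E(\ell')$ satisfy
$$\mathcal S(\ell)\le(1+C\ell)\,\mathcal S(\ell/2)+C\sqrt\ell\,\varepsilon.$$
Both $\prod_\ell(1+C\ell)$ and $\sum_\ell\sqrt\ell$ are bounded. Hence
$$\mathcal S(\ell_0)\le C\varepsilon\le C(\alpha^2+\log n/\sqrt n).$$

By Lemma 3,
$$\mathbb E|\hat L_J-\Lambda(J)|\le C\big(\mathcal E(|J|)+n_J^{-1/2}\big).$$
Summing over the $1/\ell_0$ intervals of length $\ell_0$, for which $n_J^{-1/2}\le C\sigma$, proves the first bound.

For $t$ a multiple of $\ell_1$, the decomposition of $(0,t]$ also has at most one interval of each length in $[\ell_1,\ell_0)$. Their terms $n_J^{-1/2}\le Cn^{-9/20}|J|^{-1/4}$ sum to at most $Cn^{-2/5}$. Linear interpolation adds at most $b\ell_1^2\le C(\alpha^2+n^{-2/5})$. ∎

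## C. Proofs Related to Theorem 3

### C.1. A Family of Alternatives

We construct processes on $(0,2]$ and restrict them to $(0,1]$. Under $P$, draw $\xi$ uniformly from $\{1,2\}$ and let $N$ be Poisson with rate $\xi$. Take $\pi=1/2$. Then $\lambda=3/2$ and $\lambda_2=5/2$.

Let $M=\lceil\log n\rceil$ and let $c_0$ be a small absolute constant. Take a number $\nu\ge0$ and $3$-Lipschitz functions $\psi,\kappa$ on $[0,2]$, with
$$\nu,\ \|\psi\|_\infty,\ \|\kappa\|_\infty\le c_0/M^2.$$
Put $z(x)=1-3\nu+\kappa(x)$, and define
$$\phi(N)=\sum_{\mathfrak m}\ \prod_{\{x,y\}\in\mathfrak m}\psi(|x-y|)\prod_{x\text{ unmatched}}z(x),$$
where $\mathfrak m$ ranges over all sets of disjoint pairs of points of $N$. Summing over the numbers of pairs and single points gives, for bounded $u$,
$$\mathbb E\Big[\phi(N)\prod_{x\in N}u(x)\,\Big|\,\xi\Big]=\exp\Big\{\xi\int(zu-1)+\xi^2\iint_{x<y}\psi(y-x)u(x)u(y)\,dx\,dy\Big\}.\tag{10}$$

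Let $\bar\phi=\phi$ on configurations with at most $M$ points, and $\bar\phi=1$ otherwise. Define $dP'=F\,dP$, where $F=\bar\phi/\mathbb E\bar\phi$.

For $k\le M$ points, the empty matching contributes $1+O(c_0)$. The absolute values of the other terms sum to at most $C\{(1+\|\psi\|_\infty)^{k^2/2}-1\}=O(c_0)$. So $F\in[0.99,1.01]$ for small $c_0$. The same bound shows that $F$ is $Ck$-Lipschitz in each point.

The bounds on $F$ give Assumption 1 with $b=3$. The factorial moment densities of $P'$ are $\mathbb E[\xi F(N+\delta_x)]$ and $\mathbb E[\xi^2F(N+\delta_x+\delta_y)]$. They are Lipschitz with an absolute constant and within one percent of $3/2$ and $5/2$. Thus $P$ and $P'$ satisfy Assumptions 1–3 with an absolute $b_0$.

For any number $k$ of points, $|\phi|\le(2+\sqrt k)^k$. Moreover,
$$\sum_{k>M}k(2+\sqrt k)^k\,4^k/k!=O(e^{-M})=O(1/n).\tag{11}$$
So truncation changes the expectations computed from (10) below by $O(1/n)$.

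Given a schedule, add a last cell ending at $2$. For the resulting cells define
$$\Psi_{ij}=\iint_{x\in I_i,\ y\in I_j,\ x<y}\psi(y-x)\,dx\,dy,$$
and let
$$\delta(T)=\max\Big\{\max_i\Big|\int_{I_i}\kappa\Big|,\ \max_i\big|\Psi_{ii}-\nu|I_i|\big|,\ \max_{i<j}\frac{|\Psi_{ij}|}{\sqrt{|I_i||I_j|}}\Big\}.$$

**Lemma 5** (Masking). *There is a mechanism $\pi'$ with values in $[0.4,0.6]$ such that, for every schedule with at most $K$ prompts, the Kullback–Leibler divergence of the report law under $(P',\pi')$ from that under $(P,\pi)$ is at most $C_K(\delta(T)^2+1/n)$.*

**Proof.** Constants may depend on $K$. Write $\delta=\delta(T)$ and $N_i=N(I_i)$. Let $\phi_i(k)$ be the mean of $\phi$ at $k$ independent uniform points of $I_i$. Set
$$\rho_i(k)=e^{2\nu|I_i|}\phi_i(k)\quad(k\le M),\qquad\rho_i(k)=1\quad(k>M).$$
Then $\rho_i\in[0.9,1.1]$. Define $\pi'_i(k;T)=1/(2\rho_i(k))$.

For both values of $\xi$ we have $\xi^2-3\xi=-2$. Applying (10) on $I_i$ and on $(0,2]$, together with (11), gives
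$$\mathbb E[\rho_i(N_i)\mid\xi]=1+O(\delta+1/n),\qquad\mathbb E[\bar\phi\mid\xi]=e^{-4\nu}(1+O(\delta+1/n)).\tag{12}$$

Given the counts, the points are independent and uniform within their cells. Suppose the total count is at most $M$. Matchings with no pair across cells contribute $\prod_i\phi_i(N_i)$ to the conditional mean of $\phi$. For each other matching, first integrate out one pair that crosses cells. This bounds their total contribution by
$$2\sum_{i<j}N_iN_j\frac{|\Psi_{ij}|}{|I_i||I_j|}.$$
Its $L^2(P)$ norm is $O(\delta)$, because $\mathbb E[N_i^2N_j^2]\le C|I_i||I_j|$. The total count exceeds $M$ with probability $O(1/n)$, and $F$ and $\prod_i\rho_i$ are bounded. Therefore
$$\Big\|\mathbb E[F\mid(N_i)_i]-\prod_i\rho_i(N_i)\Big\|_{L^2(P)}\le C(\delta+n^{-1/2}).\tag{13}$$

The likelihood ratio of the reports is
$$\mathbb E\Big[F\prod_{R_i=1}\rho_i^{-1}\prod_{R_i=0}(2-\rho_i^{-1})\,\Big|\,Y\Big].$$
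Up to an error of the order in (13), this equals
$$\mathbb E\Big[\rho_{\rm last}\prod_{R_i=0}(2\rho_i-1)\,\Big|\,Y\Big],$$
where "last" denotes the added cell. Given $(\xi,Y)$, the unreported counts are independent Poisson variables. By (12), the last display is $1+O(\delta+1/n)$. The $\chi^2$ divergence is thus $O(\delta^2+1/n)$, and it bounds the Kullback–Leibler divergence. ∎

### C.2. Proof of Theorem 3

We use the two-point bound (Tsybakov, 2009, Chapter 2). If two data laws have Kullback–Leibler divergence at most $A$ and their targets differ by $s$, every estimator has expected absolute error at least $se^{-A}/4$ under one of them. By Lemma 5, the divergence for any design with schedules $T^{(1)},\dots,T^{(n)}$ is at most
$$C_K\Big(1+\sum_{i=1}^n\mathbb E\,\delta(T^{(i)})^2\Big).$$

To compute the targets, use the partition $(0,t],(t,2]$. Take $u$ constant on each cell in (10), and differentiate at $u=1$ in its value on the first cell:
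$$\mathbb E[\phi\,N((0,t])\mid\xi]=\mathbb E[\phi\mid\xi]\Big\{\xi\int_0^tz+\xi^2(2\Psi_{11}+\Psi_{12})\Big\}.\tag{14}$$
When $\kappa=0$, (11), (12) and (14) give
$$\Lambda'(1)-\Lambda(1)=\nu\,\mathbb E(2\xi^2-3\xi)+O(\delta_1+1/n)=\nu/2+O(\delta_1+1/n),\tag{15}$$
where $\delta_1$ is the value of $\delta$ for a single prompt at $1$. Each of the following choices meets the conditions of Appendix C.1 for $n\ge n_0$.

*The logarithm.* Let $\eta=n^{-1/2}$, and take
$$\kappa=0,\qquad\psi(u)=\frac\eta{u+\sqrt\eta},\qquad\nu=\frac{\eta\log n}4.$$
For a cell of length $\ell\le2$,
$$\Psi_{ii}-\nu\ell=\eta\big\{\ell\log(\ell+\sqrt\eta)+\sqrt\eta\log(1+\ell/\sqrt\eta)-\ell\big\}=O(\eta).$$
For distinct cells of lengths $\ell,\ell'$, the inequality $x+y\ge2\sqrt{xy}$ gives
$$0\le\Psi_{ij}\le\eta\int_0^\ell\int_0^{\ell'}\frac{dx\,dy}{x+y}\le2\eta\sqrt{\ell\ell'}.$$
So $\delta(T)=O(n^{-1/2})$ for every schedule, and the total divergence is bounded. By (15), the targets differ by at least $c\log n/\sqrt n$.

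*The spacing.* Let $\alpha>0$ and $g(u)=(1-u)(1-2u)1_{[0,1]}(u)$. Then $\int g=1/6$ and $\int ug(u)\,du=0$. With $a=c_0\min(\alpha,M^{-2})$, take
$$\kappa=0,\qquad\psi(u)=a\,g(u/\alpha),\qquad\nu=a\alpha/6.$$
If all cells have length at least $\alpha$, then
$$\Psi_{ii}=\int(|I_i|-u)\psi(u)\,du=\nu|I_i|,\qquad\Psi_{i,i+1}=\int u\psi(u)\,du=0,$$
and all other $\Psi_{ij}$ vanish. Thus $\delta(T)=0$ for every $\alpha$-separated schedule, and the targets differ by $\nu/2+O(1/n)$. This gives a lower bound of order $\nu$ when $\nu\ge n^{-1/2}$. For smaller $\nu$, the preceding bound is already larger.

These two cases prove the bound on $\mathcal R_{\rm total}$. They also apply to $\mathcal R_{\rm curve}\ge\mathcal R_{\rm total}$.

*The curve.* Let $w=1/\lceil n^{1/5}\rceil$. Among the $1/w$ intervals $(jw,(j+1)w)$ in $(0,1)$, choose one, $(x_0,x_0+w)$, that contains at most $Knw$ prompts in expectation. Take $\psi=0$, $\nu=0$ and
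$$\kappa(x)=(x-x_0)\,g\big((x-x_0)/w\big).$$
This function has integral zero. Hence $\delta(T)=0$ unless a prompt falls in the chosen interval, and $\delta(T)\le w^2$ always. The total divergence is at most $C_K(1+Knw^5)$, which is bounded. At $t=x_0+w/2$, (11) and (14) give
$$\Lambda'(t)-\Lambda(t)=\tfrac32\int_0^t\kappa+O(1/n)=\tfrac3{64}w^2+O(1/n).$$
Therefore $\mathcal R_{\rm curve}\ge c_Kn^{-2/5}$. ∎
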